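# Relaxation of semilinear parabolic control problems with unbounded controls of linear growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study distributed and boundary control of a semilinear parabolic equation in dimension $N\ge2$, when the equation and the cost grow at most linearly in an unbounded control. No convexity is assumed, and the coefficients of the control may depend on the state. Under a coercivity condition we construct an explicit relaxed problem, posed on bounded states whose source is a measure, which has the same value as the original problem. If a sign condition also keeps the states bounded, the relaxed cost gives the lower semicontinuous envelope of the original cost, and its minimum is attained. The formula is nonlocal in the state variable: a source is paid at the lowest price available at any higher level of the state, and a sink at the lowest price available at any lower level. Without the coercivity and sign conditions, the same effect gives a necessary condition for ordinary optimal controls which Pontryagin's principle does not imply.

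**Keywords**

Semilinear parabolic equations, unbounded controls, relaxation, impulsive control, capacity, Pontryagin's principle.

## 1 INTRODUCTION

Fix $T>0$ and a bounded domain $\Omega\subset\mathbb R^N$, $N\ge2$, with smooth boundary $\Gamma$. Put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. The operator $Ay=-\sum D_j(a_{ij}(x)D_iy)$ is symmetric and uniformly elliptic, with coefficients in $C^\infty(\bar\Omega)$. Problem (P) consists in minimizing

$$J(y,u,v)=\int_QF(y,u)\,dxdt+\int_\Sigma G(y,v)\,dsdt+\int_\Omega\ell(y(T))\,dx$$

subject to

$$\partial_ty+Ay+f(y,u)=0\ \text{ in }Q,\qquad \partial_{n_A}y+g(y,v)=0\ \text{ on }\Sigma,\qquad y(0)=y_0\in C(\bar\Omega).$$

The controls $u\in L^q(Q)$ and $v\in L^r(\Sigma)$ take their values in nonempty closed sets $K_U,K_V\subset\mathbb R$. Here $N/2+1<q<\infty$ and $N+1<r<\infty$. We always make the following assumptions, which come from (Raymond and Zidani, 1996).

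**(A1)** The functions $f,F$ are continuous, and $C^1$ in $y$. There are a nondecreasing function $\eta$ and a constant $C_0\le0$ such that, for $y\in\mathbb R$ and $u\in K_U$,
$$|f|+|F|+|f'_y|+|F'_y|\le(1+|u|)\,\eta(|y|),\qquad f'_y\ge C_0.$$

**(A2)** The same holds for $g,G$, with $v\in K_V$.

**(A3)** $\ell\in C^1(\mathbb R)$.

The Hamiltonians are $H_Q(y,u,p)=F(y,u)-pf(y,u)$ and $H_\Sigma(y,v,p)=G(y,v)-pg(y,v)$. Two more assumptions are used only where stated.

**(A4)** There is a nonincreasing $p_0\in C^1(\mathbb R)$ such that, for each $M$ and suitable $\gamma_M,C_M>0$,
$$H_Q(y,u,p_0(y))\ge\gamma_M|u|-C_M,\qquad H_\Sigma(y,v,p_0(y))\ge\gamma_M|v|-C_M$$
whenever $|y|\le M$, $u\in K_U$, $v\in K_V$.

**(A5)** There are levels $\underline z,\overline z$ such that, on the control sets, $f(\underline z,\cdot)$ and $g(\underline z,\cdot)$ are bounded above, while $f(\overline z,\cdot)$ and $g(\overline z,\cdot)$ are bounded below.

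With $p_0=0$, (A4) is the usual coercivity in $L^1$. Assumption (A5) holds for instance when the controls are exchange coefficients, as in $g=|v|(y-z_0)$.

Raymond and Zidani proved Pontryagin's principles for (P). They pointed out that (P) may have no solution, and they gave approximate principles for almost optimal controls. We address the question behind that remark: what do minimizing sequences converge to, and which problem does the limit solve? The controls can oscillate, and they can concentrate in time, in space and at the boundary. They then multiply functions of the state exactly where the state fails to converge.

The answer depends on the behaviour of the data at infinity. Let $\mathcal R_Q$ be the set of all locally uniform limits

$$(b,c)=\lim_{l\to\infty}\frac{(-f(\cdot,u_l),\,F(\cdot,u_l))}{|u_l|},\qquad u_l\in K_U,\quad|u_l|\to\infty.$$

Let $\mathcal R_\Sigma$ be the union of $\mathcal R_Q$ and the analogous set for $(g,G,K_V)$. By (A1), (A2) and Ascoli's theorem, both sets are compact for locally uniform convergence. The functions $b,c$ are locally Lipschitz, and $b$ is nonincreasing. With either index $Q$ or $\Sigma$, and with $\inf\emptyset=+\infty$, we define the *prices*

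$$\begin{aligned}
P^+(y)&=\inf\{c(z)/b(z)\ :\ (b,c)\in\mathcal R,\ z>y,\ b(z)>0\},\\
P^-(y)&=\inf\{c(z)/|b(z)|\ :\ (b,c)\in\mathcal R,\ z<y,\ b(z)<0\},
\end{aligned}\tag{1}$$

and we set

$$I(y)=\{p\in\mathbb R:-P^+(y)\le p\le P^-(y)\},\qquad \hat F(y,w)=\sup_{p\in I(y)}\big(H^*(y,p)-pw\big).\tag{2}$$

Here $H^*(y,p)$ is the infimum of the Hamiltonian over the control set.

Under (A4), we show that the absolutely continuous part $w$ of a source must be charged $\hat F(y,w)$, and its singular part the prices $P^\pm$ (Theorem 1). The resulting problem has the same value as (P), and it has a solution under (A5) (Theorem 2). Under (A1)–(A3) alone, the adjoint state of any solution of (P) lies in $I(\bar y)$ (Theorem 3). We do not treat unbounded limit states, and we do not derive an adjoint equation for singular relaxed solutions.

As an illustration, take $K_U=\mathbb R$, $f=-u$, $F=c(y)|u|$ with $c>0$, $K_V=\{0\}$ and $g=G=0$. Then

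$$\hat F_Q(y,w)=\hat F_\Sigma(y,w)=w^+\inf_{z\ge y}c(z)+w^-\inf_{z\le y}c(z).$$

Thus relaxation can change an integrand which is already convex in the control, even at smooth states. It also couples $Q$ and $\Sigma$, since the distributed control can supply a boundary flux.

## 2 THE STATE EQUATION WITH MEASURE SOURCES

### 2.1 Linear equation

We treat $Q$ and $\Sigma$ together. Let $m_0$ be the measure on $\bar\Omega$ equal to $dx$ in $\Omega$ and to $ds$ on $\Gamma$, and let $m=m_0\otimes dt$. The norm of $L^1(m)$ is $\|\cdot\|_1$. We write $\xi=(x,t)$, and $X_T=X\times[0,T]$ for $X\in\{\Omega,\Gamma\}$.

On $\Gamma_T$, the letters $u,f,F$ stand for $v,g,G$, and states stand for their traces. The symbols $H,\mathcal R,P^\pm,I,\hat F$ carry the index $Q$ on $\Omega_T$ and the index $\Sigma$ on $\Gamma_T$. We fix a constant admissible control $u_0$.

Put $E=L^q(Q)\times L^r(\Sigma)$ and $a(y,\psi)=\sum a_{ij}D_iyD_j\psi$. Let $Y$ be the space of $y\in L^2(0,T;H^1(\Omega))\cap C(\bar Q)$ with $\partial_ty\in L^2(0,T;H^1(\Omega)')$. The notation $\mathcal Ly=w$ means that $\partial_ty+Ay=w$ in $Q$ and $\partial_{n_A}y=w$ on $\Sigma$, in the weak sense. The solution with $y(0)=0$ is denoted by $\mathcal Gw$. The operator $\mathcal L^*$ has $-\partial_t$ in place of $\partial_t$.

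We use three known facts.

**(L1)** If $k,w\in E$ and $k$ is bounded below, the equation $\mathcal Ly+ky=w$ with a continuous initial value has a unique solution in $Y$. It satisfies $\|y\|_\infty\le C(\|w\|_E+\|y(0)\|_\infty)$, where $C$ depends on $k$ only through its lower bound. The comparison principle holds (Raymond and Zidani, 1996, Proposition 1; 1999).

**(L2)** The operator $\mathcal G:E\to C(\bar Q)$ is compact.

**(L3)** The Neumann Green function $Z(x,x')$ of $A+1$ is continuous off the diagonal of $\bar\Omega\times\bar\Omega$, and $0\le Z(x,x')\le C|x-x'|^{3/2-N}$.

The last two facts follow from the continuity and the Gaussian upper bound of the Neumann heat kernel (Davies, 1989, Chapter 3). The nonoptimal exponent in (L3) lets us include $N=2$. We write $Z\rho=\int Z(\cdot,x')\rho(x')\,dm_0(x')$.

### 2.2 State equation

We need stability estimates which do not depend on the size of the control.

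**Proposition 1.**

*Let $\phi(\xi,z)$ be measurable in $\xi$ and locally Lipschitz in $z$, with $\partial_z\phi\ge C_0$. Suppose that $\phi(\cdot,0)$ and the local Lipschitz constants belong to $E$. Then the problem $\mathcal Ly+\phi(y)=0$, $y(0)=y_0$, has a unique solution $y\in Y$. If $\tilde y\in Y$ satisfies $\mathcal L\tilde y+\phi(\tilde y)=R\in E$ and $\tilde y(0)=y_0$, then*

$$\|\tilde y-y\|_\infty\le C\|\mathcal GR\|_\infty,\tag{3}$$

$$\|\tilde y(T)-y(T)\|_{L^1(\Omega)}+\|\tilde y-y\|_1+\|\phi(\tilde y)-\phi(y)\|_1\le C\|R\|_1,\tag{4}$$

*where $C$ depends only on $C_0,A,\Omega,T$.* □

**Proof.** The map $y\mapsto\mathcal G\phi(y)$ is continuous and compact on $C(\bar Q)$. Existence follows from Schaefer's theorem, the a priori bound being given by (L1).

The difference $e=\tilde y-y$ solves $\mathcal Le+ke=R$ with $k\in E$, $k\ge C_0$. Let $\mathcal L\theta=|C_0|(\theta+1)$ and $\theta(0)=1$, so that $1\le\theta\le C$. Put $\varepsilon=\|\mathcal GR\|_\infty$ and $\bar e=\mathcal GR+\varepsilon\theta$. Then $0\le\bar e\le\varepsilon(\theta+1)$, and hence $\mathcal L\bar e+k\bar e\ge R$. Therefore $e\le\bar e$. The same argument applied to $-e$ gives (3), and uniqueness.

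Next, $|e|\le e_1$, where $\mathcal Le_1+ke_1=|R|$ and $e_1(0)=0$. Let $\mathcal L^*\vartheta=(1+|C_0|)\vartheta$ and $\vartheta(T)=1$, so that $1\le\vartheta\le C$. Then
$$\int_\Omega e_1(T)\,dx+\int(k+1+|C_0|)\,e_1\vartheta\,dm=\int|R|\,\vartheta\,dm,$$
which implies (4). □

### 2.3 Generalized states

Let $y\in L^\infty(Q)\cap L^2(0,T;H^1(\Omega))$ and $y_T\in L^\infty(\Omega)$. For $S\in C^2(\mathbb R)$ and $\psi\in C^\infty(\bar Q)$, put

$$B_S(\psi)=\int_\Omega\big(S(y_T)\psi(T)-S(y_0)\psi(0)\big)dx+\int_Q\big(-S(y)\partial_t\psi+S'(y)a(y,\psi)+S''(y)a(y,y)\psi\big)dxdt.$$

We call $(y,y_T)$ a *generalized state* if there is a finite signed measure $\mu$ on $\bar Q$, its *source*, such that

$$B_{\rm id}(\psi)=\int\psi\,d\mu\qquad\text{for all }\psi\in C^\infty(\bar Q).\tag{5}$$

We write $\mu=wm+\sigma$, with $\sigma$ singular with respect to $m$. Identity (5) extends to $\psi\in Y$, as one sees by smoothing $\psi$ with $e^{-\varepsilon A}$ and mollifying in time.

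Take $\psi=\varphi(x)(1-(T-t)/\tau)^+$ in (5) and let $\tau\to0$. This shows that $\tau^{-1}\int_{T-\tau}^Ty\,dt$ has a weak* limit $y_*\in L^\infty(\Omega)$, and that

$$\mu|_{\{t=T\}}=(y_T-y_*)\,dx\otimes\delta_T.\tag{6}$$

The function $y$ has no given values on the set where $\sigma$ lives. The next result provides a canonical substitute.

**Proposition 2.**

*For every generalized state there is a measurable family $(\nu_\xi)$ of probability measures on a common compact interval, unique $|\sigma|$-a.e., such that*

$$B_S(\psi)=\int\psi\,S'(y)\,w\,dm+\int\psi\,\langle\nu_\xi,S'\rangle\,d\sigma\qquad\text{for all }S,\psi.\tag{7}$$

*Moreover, there are uniformly bounded $y_n\in Y$ with $y_n(0)=y_0$ and $\mathcal Ly_n=w_n+\sigma_n$, where $w_n,\sigma_n\in L^\infty(m)$, such that*
$$y_n\to y\ \text{in }L^2(0,T;H^1(\Omega)),\qquad y_n(T)\to y_T\ \text{in }L^2(\Omega),\qquad w_n\to w\ \text{in }L^1(m),$$
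*and such that, for $X\in\{\Omega,\Gamma\}$, $\beta\in C(\mathbb R)$ and $\psi\in C(\bar Q)$,*

$$\int_{X_T}\psi\,\beta(y_n)\,\sigma_n^\pm\,dm\longrightarrow\int_{X_T}\psi\,\langle\nu_\xi,\beta\rangle\,d\sigma^\pm.\tag{8}$$
□

The family $\nu$ is a parabolic counterpart of the liftings of $BV$ functions of Jerrard and Jung (2004) and Rindler and Shaw (2019). Related identities for truncations appear in (Petitta, Ponce and Porretta, 2011). For our purpose it is essential that (8) keeps the boundary part of the source on the boundary.

**Proof.** i) Let $M$ bound $|y|$, $|y_0|$ and $|y_T|$. For an integer $k$, solve the feedback problem
$$\mathcal Ly^k=w^k:=k(y-y^k),\qquad y^k(0)=y_0,$$
and put $d^k=y_T-y^k(T)$. By comparison, $|y^k|\le M$.

Given $\varphi\in L^\infty(m)$ and $\varphi_T\in C(\bar\Omega)$, both bounded by $1$, let $\mathcal L^*\psi_k+k\psi_k=k\varphi$ and $\psi_k(T)=\varphi_T$. Then $|\psi_k|\le1$. Testing this equation with a fixed smooth $\zeta$ gives $\int(\psi_k-\varphi)\zeta\,dm=O(1/k)$. By density, $\int(\psi_k-\varphi)w\,dm\to0$, uniformly in $(\varphi,\varphi_T)$.

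Use $\psi_k$ in (5) and in the equation of $y^k$, and subtract. We find $\int\varphi w^kdm+\int_\Omega\varphi_Td^kdx=\int\psi_k\,d\mu$. Hence, uniformly in $(\varphi,\varphi_T)$,

$$\int\varphi\,(w^k-w)\,dm+\int_\Omega\varphi_Td^k\,dx=\int\psi_k\,d\sigma+o(1).\tag{9}$$

It follows that $\limsup(\|w^k-w\|_1+\|d^k\|_{L^1(\Omega)})\le|\sigma|(\bar Q)$. If $\varphi$ is smooth and $\varphi_T=\varphi(T)$, comparison gives $|\psi_k-\varphi|\le\|\mathcal L^*\varphi\|_\infty/k$. Thus $(w^k-w)m+d^kdx\otimes\delta_T\to\sigma$ weakly*.

ii) Let $\theta_k$ be the function $\psi_k$ with data $(1_{\Gamma_T},0)$. Choose a smooth $d$, positive in $\Omega$, with $d=0$ and $\nabla d\ne0$ on $\Gamma$. We have
$$Ae^{-\lambda d}=-(\lambda Ad+\lambda^2a(d,d))e^{-\lambda d}\ \text{ in }\Omega,\qquad0\le\partial_{n_A}e^{-\lambda d}\le C\lambda\ \text{ on }\Gamma.$$
For large $k$, comparison therefore gives
$$e^{-k^{2/3}d}-e^{-k(T-t)}-k^{-1/4}\le\theta_k\le e^{-k^{1/3}d}.$$
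So $\theta_k\to1_{\Gamma\times[0,T)}$ at every point of $\bar Q$.

For smooth $\varphi$, split the data $(\varphi,\varphi(T))$ into $(\varphi1_{\Gamma_T},0)$ and $(\varphi1_{\Omega_T},\varphi(T))$. The corresponding solutions are bounded in modulus by $\theta_k$ and $1-\theta_k$, and their sum tends to $\varphi$. The first one thus tends pointwise to $\varphi1_{\Gamma\times[0,T)}$. By (6), $|\sigma|(\Gamma\times\{T\})=0$. Hence (9) yields $1_{\Gamma_T}(w^k-w)m\to\sigma|_{\Gamma_T}$ weakly*.

iii) Put $\hat y^k=y^k+\mathcal G(\tau_k^{-1}1_{\Omega\times(T-\tau_k,T)}d^k)$, where $\tau_k\to0$ so fast that $\hat y^k(T)\to y_T$ in $L^2(\Omega)$. We have $|\hat y^k|\le3M$. Since $\|y-y^k\|_1=O(1/k)$, we also have $\hat y^k\to y$ in $L^1(Q)$. The sources $\mathcal L\hat y^k$ are bounded in $L^1(m)$, so the energy identity bounds $\hat y^k$ in $L^2(0,T;H^1(\Omega))$.

By Mazur's lemma, suitable convex combinations $y_n$ of $\{\hat y^k:k\ge n\}$ converge strongly to $y$ in this space. Let $w_n$ be $w$ truncated at $\pm n$, and let $\sigma_n=\mathcal Ly_n-w_n$. By i) and ii),
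$$1_{X_T}\sigma_nm\to\sigma|_{X_T}\ \text{ weakly* for }X=\Omega,\Gamma,\qquad\limsup\|\sigma_n\|_1\le|\sigma|(\bar Q).$$
The total variations of both parts must then converge. Consequently $1_{X_T}\sigma_n^\pm m\to\sigma^\pm|_{X_T}$ weakly*.

iv) Push these four sequences of positive measures forward by $\xi\mapsto(\xi,y_n(\xi))$, and extract weak* limits. Their first marginals $\sigma^\pm|_{X_T}$ are mutually singular. Disintegration thus gives a single family $\nu$ satisfying (8).

The usual chain rule gives (7) for $y_n$, with right-hand side $\int\psi S'(y_n)(w_n+\sigma_n)\,dm$. The strong convergence of the gradients allows us to pass to the limit. Uniqueness follows by taking polynomials for $S$. □

Comparing (7) for $(y,y_T)$ and for $(y,y_*)$ shows that $\nu_{(x,T)}$ is the uniform distribution between $y_*(x)$ and $y_T(x)$. It also shows that $\nu_\xi$ does not depend on $y_T$ for $t<T$.

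## 3 CONCENTRATED CONTROLS

Only (A1)–(A3) are assumed in this section. We show that a source can be produced at a level of the state different from the one seen macroscopically.

### 3.1 Sets of critical capacity

The scaling below is that of the perforated domains of Cioranescu and Murat (1982). The small sets will carry the control.

**Proposition 3.**

*Let $\kappa>0$, and let $(X,X')$ be $(\Omega,\Omega)$, $(\Gamma,\Gamma)$ or $(\Gamma,\Omega)$. For each small $\varepsilon$ there are finitely many points $x_i\in X$, a partition of $X$ into sets $C_i\subset B(x_i,\varepsilon)$, bounded functions $\rho_i\ge0$ vanishing outside $X'\cap B(x_i,\varepsilon/4)$, and a function $\Phi_\varepsilon:\bar\Omega\to[0,1]$, such that*

$$\int\rho_i\,dm_0=\kappa m_0(C_i),\qquad\int(1-\Phi_\varepsilon)\rho_i\,dm_0\le\varepsilon\kappa m_0(C_i),\qquad\int\Phi_\varepsilon\,dm_0\to0.\tag{10}$$

*Moreover, $V_\varepsilon[\zeta]=\sum_i\zeta(x_i)\,Z(\rho_i-\kappa1_{C_i})$ satisfies*

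$$\|V_\varepsilon[\zeta]-\zeta\Phi_\varepsilon\|_\infty\le o(1)\,\|\zeta\|_{C^1(\bar\Omega)}\qquad\text{as }\varepsilon\to0.\tag{11}$$
□

**Proof.** i) Take a maximal $\varepsilon$-separated set $\{x_i\}$ in $X$, and let $C_i$ be its Voronoi cells. Then $0<m_0(C_i)\le C\varepsilon^{N-1}$. Put $\|\Phi\|_A^2=\int_\Omega(a(\Phi,\Phi)+\Phi^2)\,dx$ and, for measurable $D\subset X'$,
$$\operatorname{cap}D=\min\{\|\Phi\|_A^2:\Phi\in H^1(\Omega),\ \Phi=1\ \ m_0\text{-a.e. on }D\}.$$
This set function is monotone and subadditive. As $N\ge2$, it tends to zero uniformly with the diameter of $D$.

If $\Phi=1$ on $D$, then $m_0(D)=(\Phi,Z1_D)_A$. The Cauchy–Schwarz inequality gives $\operatorname{cap}D\ge m_0(D)/\|Z1_D\|_\infty$. By (L3), the capacity of $X'\cap B(x_i,\varepsilon/4)$ is therefore at least $C^{-1}\varepsilon^{N-3/2}$. This exceeds $\kappa m_0(C_i)$ for small $\varepsilon$. Cut the set into pieces of very small capacity and add them one at a time. We obtain a subset $D$ with
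$$1<\frac{\operatorname{cap}D}{\kappa m_0(C_i)}<1+\frac\varepsilon2.$$

ii) Let $\Psi_k$ minimize $\|\Psi\|_A^2+k\int_D(1-\Psi)^2dm_0$. Then $0\le\Psi_k\le1$ and $\Psi_k=Z\rho^k$, where $\rho^k=k(1-\Psi_k)1_D$. The minimum equals $\int\rho^kdm_0$ and is at most $\operatorname{cap}D$. Every weak limit of $\Psi_k$ equals $1$ on $D$, so $\liminf\|\Psi_k\|_A^2\ge\operatorname{cap}D$. Hence
$$\int\rho^k\,dm_0\to\operatorname{cap}D,\qquad\int(1-\Psi_k)\rho^k\,dm_0\to0.$$

Take $k$ large, and let $\rho_i$ be the multiple of $\rho^k$ with mass $\kappa m_0(C_i)$. The factor lies in $[1-\varepsilon/2,1]$. Thus $0\le Z\rho_i\le1$ and $\int(1-Z\rho_i)\rho_i\,dm_0\le\varepsilon\kappa m_0(C_i)$.

Define $\Phi_\varepsilon=Z\rho_i$ on the disjoint balls $B(x_i,\varepsilon/2)$, and $\Phi_\varepsilon=0$ elsewhere. By (L3), $\int\Phi_\varepsilon\,dm_0\le C\varepsilon^{1/2}$. This proves (10).

iii) Fix $x\in\bar\Omega$ and a small $\delta>0$, and let $\|\zeta\|_{C^1}\le1$. Each $\rho_i-\kappa1_{C_i}$ has zero mass. By uniform continuity of $Z$ away from the diagonal, the terms of $V_\varepsilon[\zeta](x)$ with $|x-x_i|\ge\delta$ sum to $o(1)$, uniformly in $x$.

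If $|x-x_i|\ge\varepsilon/2$, then $|x-x''|\le6|x-x'|$ for $x''\in C_i$ and $x'\in B(x_i,\varepsilon/4)$. Therefore
$$Z\rho_i(x)\le C\int_{C_i}|x-x''|^{3/2-N}dm_0(x'').$$
The same bound holds for $Z1_{C_i}(x)$, for every $i$. So the terms with $|x-x_i|<\delta$ contribute $O((\delta+\varepsilon)^{1/2})$, apart from $\zeta(x_i)Z\rho_i(x)$ when $x\in B(x_i,\varepsilon/2)$. That term equals $\zeta(x)\Phi_\varepsilon(x)+O(\varepsilon)$. Letting $\varepsilon\to0$ and then $\delta\to0$ gives (11). □

### 3.2 Extended processes

A *channel* is a quadruple $(X,b,c,z)$ with $b(z)\ne0$, where either $X=\Omega$ and $(b,c)\in\mathcal R_Q$, or $X=\Gamma$ and $(b,c)\in\mathcal R_\Sigma$. Its *sign* is $s=\operatorname{sign}b(z)$ and its *price* is $\pi=c(z)/|b(z)|$. It is *open at the level* $y$ if $s(z-y)>0$. Thus $P^\pm(y)$ is the infimum of the prices of the channels of sign $\pm$ open at $y$.

A *mixed control* $\lambda$ consists of finitely many admissible controls $u_i$ and measurable weights $\lambda_i(\xi)\ge0$ with sum $1$. We put
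$$f_\lambda(y)=\sum\lambda_if(y,u_i),\qquad F_\lambda(y)=\sum\lambda_iF(y,u_i),\qquad[\lambda]=\sum\lambda_i|u_i|.$$

An *extended process* consists of a mixed control, finitely many channels, bounded intensities $h_j\ge0$ vanishing outside $(X_j)_T$, and a state $y\in Y$ with $y(0)=y_0$, such that for some $\delta>0$

$$\mathcal Ly+f_\lambda(y)=\sum_js_jh_j,\qquad s_j(z_j-y)\ge\delta\ \text{ on }\{h_j>0\}.$$

Its cost is
$$\int\Big(F_\lambda(y)+\sum_j\pi_jh_j\Big)dm+\int_\Omega\ell(y(T))\,dx.$$

**Proposition 4.**

*For every extended process there are admissible triples for (P) whose costs tend to its cost, and whose states satisfy $y_n\to y$ in $L^1(Q)$ and $y_n(T)\to y(T)$ in $L^1(\Omega)$. If the $u_i$ are bounded, each triple can be chosen with bounded controls.* □

**Proof.** We use induction on the number of channels.

i) Suppose there is no channel. Choose partitions $(E_i^n)_i$ with $1_{E_i^n}\to\lambda_i$ weakly* in $L^\infty(m)$, and put $u^n=u_i$ on $E_i^n$. Then $f(y,u^n)-f_\lambda(y)\to0$ weakly in $E$. By (L2) and (3), the states converge uniformly. The costs converge by (A1)–(A3).

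ii) We now remove the first channel $(X,b,c,z)$, of intensity $h$ and price $\pi$. By symmetry assume $b(z)>0$. Let $(u_l)$ be a sequence defining $(b,c)$. Take $X'=\Omega$ if it is a sequence of distributed control values, and $X'=\Gamma$ otherwise.

Put $\kappa=1+\|h\|_\infty/\delta$, and fix a small $\alpha>0$. There is $\zeta\in C^\infty(\bar Q)$ with $\zeta(\cdot,0)=0$, $0\le\zeta\le(z-y)^+$ and

$$\|\mathcal G(\kappa\zeta1_{X_T}-h)\|_\infty+\Big|\int_{X_T}(\kappa\zeta-h)\,dm\Big|+\kappa\int_{X_T}\zeta\,|z-y-\zeta|\,dm\le\alpha.\tag{12}$$

Indeed, $h=\kappa\theta(z-y)^+$ with $0\le\theta\le1_{X_T}$, and $\theta$ is a weak* limit of indicator functions $1_B$, $B\subset X_T$. For $\zeta=1_B(z-y)^+$ the last term of (12) vanishes, and the first two can be made small by (L2). We then approximate this function in $m$-measure by smooth functions with the stated constraints.

iii) With the objects of Proposition 3, set
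$$\tilde y(t)=y(t)+V_\varepsilon[\zeta(t)],\qquad\varrho(x,t)=\sum_i\zeta(x_i,t)\rho_i(x).$$
By (11), $\tilde y=y+\zeta\Phi_\varepsilon+o(1)$ uniformly. So, for small $\varepsilon$, $\tilde y$ has a bound independent of $\alpha$. Also $\tilde y\to y$ in $m$-measure and $\tilde y(T)\to y(T)$ in measure. We have
$$\mathcal L\tilde y=\mathcal Ly+\varrho-\kappa\sum_i\zeta(x_i,t)1_{C_i}+1_{\Omega_T}V_\varepsilon[\partial_t\zeta-\zeta].$$
By (10) and (11), it follows that

$$\mathcal L\tilde y-\mathcal Ly-\varrho+\kappa\zeta1_{X_T}\to0\quad\text{in }E.\tag{13}$$

On $\{\varrho>0\}$ we have $\tilde y\le z+o(1)$. Since $b$ is continuous and nonincreasing, $b(\tilde y)\ge b(z)/2$ there for small $\varepsilon$.

The measures $\varrho m$ tend weakly* to $\kappa\zeta1_{X_T}m$. Moreover, $|\tilde y-z|\le|y+\zeta-z|+\zeta(1-\Phi_\varepsilon)+o(1)$. Hence (10) and (12) give $\limsup\int\varrho|\tilde y-z|\,dm\le\alpha$. As $c/b$ is Lipschitz on the range concerned,

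$$\limsup_{\varepsilon\to0}\Big|\int\varrho\,\frac{c(\tilde y)}{b(\tilde y)}\,dm-\pi\int h\,dm\Big|\le C\alpha.\tag{14}$$

iv) Put $\tau_l=\varrho/(|u_l|\,b(\tilde y))$ on $\{\varrho>0\}$, and $\tau_l=0$ elsewhere. For fixed $\varepsilon$, $\tau_l\to0$ uniformly. For large $l$, let $\lambda^l$ give the weight $\tau_l$ to the constant value $u_l$, and the weights $(1-\tau_l)\lambda_i$ to the former controls. As $l\to\infty$,

$$f_{\lambda^l}(\tilde y)\to f_\lambda(\tilde y)-\varrho,\qquad F_{\lambda^l}(\tilde y)\to F_\lambda(\tilde y)+\varrho\,\frac{c(\tilde y)}{b(\tilde y)}\qquad\text{in }E.\tag{15}$$

Furthermore, $\|[\lambda^l]\|_1\le\|[\lambda]\|_1+2\|\varrho\|_1/b(z)\le C$, with $C$ independent of $\alpha$ for small $\varepsilon$.

For $j\ge2$ put $h_j'=h_j1_{\{|\tilde y-y|\le\delta/2\}}$. Let $y'$ solve
$$\mathcal Ly'+f_{\lambda^l}(y')=\sum_{j\ge2}s_jh'_j,\qquad y'(0)=y_0.$$
As $\varepsilon\to0$, we have $h_j'\to h_j$ and $f_\lambda(\tilde y)\to f_\lambda(y)$ in $E$. By (13) and (15), the residual of $\tilde y$ in the equation of $y'$ tends in $E$ to $h-\kappa\zeta1_{X_T}$, when $l\to\infty$ and then $\varepsilon\to0$.

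For suitable $\varepsilon$ and $l$, (3) and (12) therefore give $\|y'-\tilde y\|_\infty\le C\alpha$. For small $\alpha$, the process $(y',\lambda^l,h'_j)$ is an extended process with margin $\delta/4$ and one channel fewer. The bound on $[\lambda^l]$ gives $\|F_{\lambda^l}(y')-F_{\lambda^l}(\tilde y)\|_1\le C\alpha$. With (14) and (15), this shows that the cost has changed by $O(\alpha)$. The state and its final value have changed by $O(\alpha)$ in $L^1$. The induction is complete. □

## 4 RELAXATION AND EXISTENCE

### 4.1 Relaxed problem

Assumption (A4) holds throughout this section. A *recipe* is a finite list of control values $u_i$, convex weights $\lambda_i$, channels, and numbers $h_j>0$, all referring to the same set $X$. At a level $y$ where all its channels are open, it has the *output* $-f_\lambda(y)+\sum s_jh_j$ and the *cost* $F_\lambda(y)+\sum\pi_jh_j$.

**Proposition 5.**

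*(a) We have $p_0(y)\in I(y)$. The function $P^+$ is nondecreasing, $P^-$ is nonincreasing, and both are continuous with values in $(-\infty,+\infty]$.*

*(b) If $p\in I(y)$, then $c(y)+pb(y)\ge0$ for all $(b,c)\in\mathcal R$. If $p$ is interior to $I(y)$, then $H^*(y,p)$ is finite.*

*(c) $\hat F(y,\cdot)$ is the lower semicontinuous hull of the infimal cost of a recipe at the level $y$, as a function of the output.* □

**Proof.** (a) By (A4), $c(z)+p_0(z)b(z)\ge\gamma_M$ for $|z|\le M$. Since $p_0$ is nonincreasing, $c(z)+p_0(y)b(z)\ge0$ whenever $b(z)(z-y)>0$. This says that $p_0(y)\in I(y)$.

Monotonicity and upper semicontinuity are clear from (1). Letting $z\to y$ in (1) gives
$$P^\pm(y)\le c(y)/|b(y)|\qquad\text{if }\pm b(y)>0.\tag{16}$$

It remains to prove the left continuity of $P^+$, the case of $P^-$ being symmetric. Let $y_n\uparrow y$ and $P^+(y_n)<\pi<\infty$. Choose $(b_n,c_n)$ and $z_n>y_n$ with $b_n(z_n)>0$ and $c_n(z_n)<\pi b_n(z_n)$. If some $z_n$ exceeds $y$, then $P^+(y)\le\pi$. Otherwise $z_n\to y$, and the inequality $\gamma_M\le(\pi+p_0(z_n))b_n(z_n)$ keeps $b_n(z_n)$ away from zero. Compactness of $\mathcal R$ and (16) again give $P^+(y)\le\pi$.

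(b) Use (16) if $b(y)\ne0$, and $c(y)\ge\gamma_M$ if $b(y)=0$. For interior $p$ the inequality is strict. By compactness, $H(y,u,p)$ then tends to $+\infty$ as $|u|\to\infty$.

(c) The infimal cost $\Phi(w)$ is convex. The quantity $\inf_w(\Phi(w)+pw)$ equals $H^*(y,p)$ if $\pi+sp\ge0$ for all open channels, that is, if $p\in I(y)$. It equals $-\infty$ otherwise. It is finite for $p=p_0(y)$, so the Fenchel–Moreau theorem applies. □

By (b) and the concavity of $H^*(y,\cdot)$, the supremum in (2) may be restricted to the projections of the rational numbers on $I(y)$. In particular $\hat F$ is Borel. For bounded $y$ we have $\hat F(y,w)\ge-C(1+|w|)$ and $P^\pm(y)\ge-C$.

The *relaxed problem* $(\hat P)$ consists in minimizing, over all generalized states,

$$\boxed{\ \hat J(y,y_T)=\int\hat F(y,w)\,dm+\int\langle\nu_\xi,P^+\rangle\,d\sigma^++\int\langle\nu_\xi,P^-\rangle\,d\sigma^-+\int_\Omega\ell(y_T)\,dx.\ }$$

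This functional takes its values in $(-\infty,+\infty]$.

**Theorem 1.**

*Assume (A1)–(A4).*

*(a) Let $(y_n,u_n,v_n)$ be admissible for (P), with $\sup\|y_n\|_\infty<\infty$ and $\liminf J(y_n,u_n,v_n)<\infty$. There is a generalized state $(y,y_T)$ such that a subsequence of $(y_n)$ tends to $y$ in $L^2(Q)$ and*
$$\hat J(y,y_T)\le\liminf J(y_n,u_n,v_n).$$

*(b) For every generalized state with $\hat J(y,y_T)<\infty$ there are admissible triples, each with bounded controls, such that $y_n\to y$ in $L^1(Q)$, $y_n(T)\to y_T$ in $L^1(\Omega)$ and*
$$\limsup J(y_n,u_n,v_n)\le\hat J(y,y_T).$$
□

**Theorem 2.**

*Assume (A1)–(A4). Then $\inf(P)=\inf(\hat P)$, and every solution of $(\hat P)$ is the limit of a minimizing sequence of (P). If (P) has a minimizing sequence with uniformly bounded states, then $(\hat P)$ has a solution.*

*If (A5) also holds, all admissible states are uniformly bounded, so that $(\hat P)$ has a solution. In this case $y\mapsto\min_{y_T}\hat J(y,y_T)$ is the lower semicontinuous envelope in $L^1(Q)$ of*
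$$y\mapsto\inf\{J(y,u,v):(y,u,v)\text{ admissible}\},$$
*both functionals being $+\infty$ where there is no competitor.* □

For ordinary differential equations, problems with linear growth are extended by a change of time (Rishel, 1965; Warga, 1965; Bressan and Rampazzo, 1988), or by generalized Young measures (Henrion, Kružík and Weisser, 2019). Kampschulte (2020) carries the change of time over to Banach spaces. These methods resolve concentration in time, whereas the prices (1) come from concentration in space.

For partial differential equations, measure controls have been studied when they enter additively at a fixed price; see for instance (Casas and Kunisch, 2016). Measure-valued optimal strategies were obtained for harvesting models by Bressan, Coclite and Shen (2013) and by Coclite and Garavello (2017).

The closest relaxation formula known to us is that of Krömer, Kružík and Zappale (2021). There a concentrating variable is weighted by a function of a second unknown in $BV$, and concentration can exploit the smallest value of the weight. No equation links their two unknowns. Here the state equation decides which levels can be used, and this is why the infima in (1) are one-sided. We know of no earlier relaxation formula for (P) with general state-dependent $b$ and $c$.

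### 4.2 Lower bound

**Proof of Theorem 1(a).** i) Pass to a subsequence along which the costs tend to their lower limit. Let $|y_n|\le M$ and $w_n=-f(y_n,u_n)$. For any $S\in C^1(\mathbb R)$,

$$F(y_n,u_n)=H(y_n,u_n,-S'(y_n))+S'(y_n)\,w_n.\tag{17}$$

Take $S'=-p_0$. Then $S$ is convex, and (7) with $\psi=1$ gives $\int S'(y_n)w_n\,dm\ge-C$. By (17) and (A4), $u_n$ is bounded in $L^1(m)$, and so is $w_n$. The energy identity bounds $y_n$ in $L^2(0,T;H^1(\Omega))$. Also $\partial_ty_n$ is bounded in $L^1(0,T;H^N(\Omega)')$.

By (Simon, 1987, Corollary 4), these two bounds give compactness in $L^2(Q)$. With the multiplicative trace inequality, we may assume that $y_n\to y$ in $L^2(m)$ and weakly in $L^2(0,T;H^1(\Omega))$. Extract weak* limits of $y_n(T)$ and $w_nm$, and use (6). We see that $(y,y_*)$ is a generalized state, with $|y_*|\le M$. From now on $w,\sigma,\nu$ refer to this state, whose source has no mass at $t=T$.

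We may also assume that, weakly* on $\bar Q$,
$$F(y_n,u_n)\,m+\ell(y_n(T))\,dx\otimes\delta_T\to\Theta,\qquad|u_n|\,m\to\Lambda.$$
Then $\Theta(\bar Q)$ is the limit of the costs.

ii) Let $S\in C^1(\mathbb R)$ be convex and let $\psi\ge0$ be smooth. We claim that

$$\begin{aligned}\liminf\Big(\int\psi S'(y_n)w_n\,dm&-\int_\Omega\psi(T)S(y_n(T))\,dx\Big)\\&\ge\int\psi S'(y)w\,dm+\int\psi\langle\nu_\xi,S'\rangle\,d\sigma-\int_\Omega\psi(T)S(y_*)\,dx.\end{aligned}\tag{18}$$

For $S\in C^2$, rewrite both sides by (7). All terms converge except $\int_Q\psi S''(y_n)a(y_n,y_n)$. This term is lower semicontinuous, since $(\psi S''(y_n))^{1/2}\nabla y_n$ tends weakly in $L^2$ to $(\psi S''(y))^{1/2}\nabla y$. The case $S\in C^1$ follows by mollifying $S$, because $\|w_n\|_1$ is bounded.

iii) Fix one of the indices $Q,\Sigma$, and rational numbers $\alpha$ and $\beta\ge0$. Let $\varphi(z)$ be the projection of $\alpha-\beta z$ on $I(z)$. By Proposition 5(a), $\varphi$ is continuous and nonincreasing. So $S'=-\varphi$ defines a convex function $S$.

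By Proposition 5(b) and Ascoli's theorem, $H(z,u,\varphi(z))+\varepsilon|u|\to+\infty$ as $|u|\to\infty$, uniformly for $|z|\le M$. Therefore
$$H_\varepsilon(z)=\inf_u\big(H(z,u,\varphi(z))+\varepsilon|u|\big)$$
is continuous on $[-M,M]$, and $H_\varepsilon(z)\ge H^*(z,\varphi(z))$. For the index $Q$ this applies to $H_Q$. For the index $\Sigma$ it applies to both Hamiltonians, since $I_\Sigma\subset I_Q$.

From (17) and (18) we obtain the inequality of measures

$$\Theta+\varepsilon\Lambda\ \ge\ \big(H_\varepsilon(y)-\varphi(y)w\big)m-\langle\nu_\xi,\varphi\rangle\,\sigma+\Big(\min_{|z|\le M}(\ell+S)(z)-S(y_*)\Big)dx\otimes\delta_T.\tag{19}$$

For the index $Q$ it holds on the relatively open set $\Omega_T$. For the index $\Sigma$ it holds on $\bar Q$, and we use it on $\Gamma_T$.

iv) The measures $m$, $|\sigma|$ and $dx\otimes\delta_T$ are mutually singular. Write
$$\Theta=\Theta_1m+\Theta_2|\sigma|+\Theta_3\,dx\otimes\delta_T+\Theta_4,$$
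with $\Theta_4$ singular to all three. Compare the components in (19), let $\varepsilon\to0$, and use all of the countably many pairs $(\alpha,\beta)$.

First, $\Theta_4\ge0$. The pairs with $\beta=0$ give $\Theta_1\ge\hat F(y,w)$. With $\beta=0$ and $\alpha\to\mp\infty$, monotone convergence gives $\Theta_2\ge\langle\nu_\xi,P^\pm\rangle$ at $\sigma^\pm$-a.e. point.

For $\Theta_3$, define
$$D(z_0,z)=\int_{z_0}^zP_Q^+\quad\text{if }z\ge z_0,\qquad D(z_0,z)=\int_z^{z_0}P_Q^-\quad\text{if }z\le z_0.$$
At a.e. $x$, the bound on $\Theta_3(x)$ extends by continuity to all real $\alpha$. Choose $\alpha=\beta y_*(x)$. As $\beta\to\infty$, the continuous functions $S(z)-S(y_*(x))$ increase to $D(y_*(x),z)$. Minima over a compact set pass to the limit along such a sequence. Hence
$$\Theta_3(x)\ge\min_{|z|\le M}\big(\ell(z)+D(y_*(x),z)\big).$$

The function $D$ is jointly lower semicontinuous, as a supremum of continuous functions. We can thus select a measurable minimizer $y_T(x)$. By (6) and the remark after Proposition 2, the singular part at $t=T$ contributes exactly $\int_\Omega D(y_*,y_T)\,dx$ to $\hat J(y,y_T)$. Adding the four estimates gives $\hat J(y,y_T)\le\Theta(\bar Q)$. □

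### 4.3 Upper bound

**Proof of Theorem 1(b).** By Proposition 4, it suffices to approximate $(y,y_T)$ by extended processes with bounded controls. Take $y_n,w_n,\sigma_n$ from Proposition 2, and fix $M$ with $|y_n|\le M-1$ for all $n$. Let $0<\varepsilon<1$. The constants $C$ below do not depend on $\varepsilon$ or $n$.

i) *The absolutely continuous part.* Let $0<\varepsilon'<1$. By Proposition 5(c), for $m$-a.e. $\xi$ there is a recipe open at $y(\xi)$ whose output is within $\varepsilon'$ of $w(\xi)$, and whose cost is less than $\hat F(y,w)(\xi)+\varepsilon'$.

For a fixed recipe, these are open conditions on the triple $(y,w,\hat F(y,w))(\xi)\in\mathbb R^3$. By Lindelöf's theorem, countably many recipes suffice. At each $\xi$ we select the first suitable one. Since $\pi_j+s_jp_0(y)\ge0$ for open channels, (A4) gives
$$\gamma_M[\lambda]-C_M\le\text{cost}+p_0(y)\cdot\text{output}.$$
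Hence $[\lambda]\le\omega:=C(1+|w|+|\hat F(y,w)|)\in L^1(m)$.

Outside a set of small measure, only finitely many recipes occur, and their channels are open with a uniform margin. On that small set we use $u_0$ and no channel. Choosing $\varepsilon'$ small, we obtain $\delta>0$, a mixed control with finitely many values, and finitely many channels with bounded intensities $h_j$, such that

$$\Big\|w+f_\lambda(y)-\sum s_jh_j\Big\|_1\le\varepsilon,\qquad\int\Big(F_\lambda(y)+\sum\pi_jh_j\Big)dm\le\int\hat F(y,w)\,dm+\varepsilon.\tag{20}$$

Moreover, $[\lambda]\le\omega$, and $s_j(z_j-y)\ge2\delta$ on $\{h_j>0\}$.

ii) *The singular part.* Fix $X$ and a sign $\pm$, and put $\bar\nu=\int_{X_T}\nu_\xi\,d\sigma^\pm$. The function $P^\pm$ is $\bar\nu$-integrable. As in i), at $\bar\nu$-a.e. level we select an open channel of almost minimal price from a countable list. We keep finitely many channels, and approximate the indicators of their sets of levels by continuous functions with disjoint compact supports. This gives functions $\beta_j\ge0$, each supported where its channel is open, with $\sum\beta_j\le1$ and

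$$\int\Big(1-\sum\beta_j\Big)d\bar\nu\le\varepsilon,\qquad\int\sum\pi_j\beta_j\,d\bar\nu\le\int P^\pm\,d\bar\nu+\varepsilon.\tag{21}$$

Do this for the four choices of $X$ and sign. Decrease $\delta$ so that $s_j(z_j-z)\ge2\delta$ for $z\in\operatorname{supp}\beta_j$.

Put $h_{j,n}=\beta_j(y_n)\sigma_n^\pm1_{X_T}$ for these channels, and $h_{j,n}=h_j$ for those of i). Every channel used is open at some level in $[-M,M]$. By Proposition 5(a), all the prices satisfy $\pi_j\ge-C$.

iii) *An exact equation.* Let $\chi_j(z)$ be equal to $1$ for $s_jz\le\min(s_jz_j-2\delta,M)$, equal to $0$ for $s_jz\ge\min(s_jz_j-\delta,M+1)$, and affine in between. Then $-s_j\chi_j$ is nondecreasing.

Let $\chi$ be equal to $1$ on $(-\infty,M]$, equal to $0$ on $[M+1,\infty)$, and affine in between. With $d(\xi,z)=f_\lambda(z)-f(z,u_0)$, define
$$\tilde f(\xi,z)=f(z,u_0)+\chi(-z)\,d^+-\chi(z)\,d^-.$$
Thus $\tilde f=\theta f_\lambda+(1-\theta)f(\cdot,u_0)$, where $\theta(\xi,z)\in[0,1]$ and $\theta=1$ for $|z|\le M$. The derivatives of the cutoffs contribute nonnegative terms to $\partial_z\tilde f$. Hence $\partial_z\tilde f\ge C_0$.

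Apply Proposition 1 to
$$\phi_n(\xi,z)=\tilde f(\xi,z)-\sum_js_jh_{j,n}(\xi)\chi_j(z),$$
and call the solution $y_n'$. We have $\phi_n(\cdot,M+1)\ge f(M+1,u_0)$ and $\phi_n(\cdot,-M-1)\le f(-M-1,u_0)$. Applying (L1) and comparison to $y_n'\mp(M+1)$ gives $\|y_n'\|_\infty\le C$.

The function $y'_n$ is the state of an extended process with margin $\delta$. Its intensities are $h_{j,n}\chi_j(y_n')$. Its mixed control $\lambda'$ gives the weight $\theta(\xi,y_n')$ to $\lambda$ and the remaining weight to $u_0$.

iv) *Convergence.* By construction, $\sum_j\|h_{j,n}(1-\chi_j(y_n))\|_1\to0$. From (8), (20) and (21) we get
$$\limsup_n\|\mathcal Ly_n+\phi_n(y_n)\|_1\le5\varepsilon.$$
The terms $-s_jh_{j,n}\chi_j$ and $\tilde f-C_0z$ are all nondecreasing in $z$. Therefore
$$\sum_jh_{j,n}|\chi_j(y_n)-\chi_j(y'_n)|\le|\phi_n(y_n)-\phi_n(y_n')|+|C_0|\,|y_n-y_n'|.$$
For large $n$, estimate (4) now yields

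$$\|y_n'-y\|_1+\|y_n'(T)-y_T\|_{L^1(\Omega)}+\sum_j\|h_{j,n}(1-\chi_j(y'_n))\|_1\le C\varepsilon.\tag{22}$$

Where $\theta(\xi,y'_n)\neq1$ we have $|y_n'-y|\ge1$. So, almost everywhere,
$$|F_{\lambda'}(y_n')-F_\lambda(y)|\le C(1+\omega)|y_n'-y|.$$
Since $\pi_j\ge-C$, we also have
$$\pi_jh_{j,n}\chi_j(y_n')\le\pi_jh_{j,n}+Ch_{j,n}(1-\chi_j(y_n')).$$
By (8) and (20)–(22), the cost of the extended process is, for large $n$, at most
$$\hat J(y,y_T)+C\varepsilon+C\int(1+\omega)|y_n'-y|\,dm.$$
The last integral tends to zero with $\varepsilon$. Indeed, $\omega$ is a fixed integrable function, while $y_n'-y$ is uniformly bounded and $O(\varepsilon)$ in $L^1(m)$. □

**Proof of Theorem 2.** By (2), $\hat F(y,-f(y,u))\le F(y,u)$. Thus $\hat J(y,y(T))\le J(y,u,v)$ for admissible triples. Together with Theorem 1(b), this proves the equality of the values and the approximation of solutions. Existence follows from Theorem 1(a).

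Under (A5), the function $e=y-\overline z$ satisfies $\mathcal Le+ke=-f(\overline z,u)\le C$ with $k\ge C_0$. By (L1) and comparison, it has an upper bound independent of the control. The level $\underline z$ gives a lower bound in the same way. The two parts of Theorem 1 then identify the envelope. □

## 5 PONTRYAGIN PRINCIPLES

We return to (A1)–(A3). Let $(\bar y,\bar u,\bar v)$ solve (P), and let $\bar p\in Y$ be its adjoint state:
$$\mathcal L^*\bar p+f'_y(\bar y,\bar u)\,\bar p=F'_y(\bar y,\bar u),\qquad\bar p(T)=\ell'(\bar y(T)).$$
By (Raymond and Zidani, 1996, Theorem 2), $\bar u$ minimizes $H_Q(\bar y,\cdot,\bar p)$ and $\bar v$ minimizes $H_\Sigma(\bar y,\cdot,\bar p)$, almost everywhere. For large controls this gives $c(\bar y)+\bar p\,b(\bar y)\ge0$. The same inequality must in fact hold at levels which the optimal state need never reach.

**Theorem 3.**

*Assume (A1)–(A3). For every solution of (P),*
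$$\bar p\in I_Q(\bar y)\ \text{ in }Q,\qquad\bar p\in I_\Sigma(\bar y)\ \text{ on }\Sigma.$$
*Equivalently, at every point $\xi$, for every $(b,c)\in\mathcal R$ and every $z\in\mathbb R$,*

$$b(z)\,(z-\bar y(\xi))>0\quad\Longrightarrow\quad c(z)+\bar p(\xi)\,b(z)\ge0.\tag{23}$$
□

The spike perturbations used for the classical principles make the states converge uniformly, so they cannot detect (23).

**Proof.** Fix a channel $(X,b,c,z)$ and $\delta>0$. Let $h\ge0$ be bounded and vanish outside $X_T\cap\{s(z-\bar y)\ge2\delta\}$. For $\tau>0$, solve
$$\mathcal Ly_\tau+f(y_\tau,\bar u)=\tau sh,\qquad y_\tau(0)=y_0.$$
By (3), $\|y_\tau-\bar y\|_\infty\le C\tau$. For small $\tau$ we thus have an extended process. Proposition 4 and optimality give
$$J(\bar y,\bar u,\bar v)\le J(y_\tau,\bar u,\bar v)+\tau\pi\int h\,dm.$$

Test the equation of $y_\tau-\bar y$ with $\bar p$. Taylor's formula and dominated convergence give
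$$J(y_\tau,\bar u,\bar v)-J(\bar y,\bar u,\bar v)=\tau s\int\bar p\,h\,dm+o(\tau).$$
Hence $\int(\pi+s\bar p)h\,dm\ge0$. As $h$ and $\delta$ are arbitrary and $\bar y,\bar p$ are continuous, $\pi+s\bar p\ge0$ at every point of $X_T$ where $s(z-\bar y)>0$. Multiplying by $|b(z)|$ gives (23). □

**Example.** Take $K_U=[0,\infty)$, $K_V=\{0\}$, $g=G=0$, $y_0=1$ and
$$f=|u|\,y,\qquad F=\Big(y^2+\frac1{16}\Big)|u|,\qquad\ell(y)=\frac9{16}\,y.$$
Assumptions (A1)–(A5) hold, and the data are linear in $u$ on $K_U$. The control $\bar u=0$ gives $\bar y=1$, $\bar p=9/16$ and $H_Q(\bar y,u,\bar p)=u/2$. It therefore satisfies the classical principle strictly.

Integrating the state equation gives, for every control,
$$J=\frac9{16}|\Omega|+\int_Q\Big(y^2-\frac9{16}y+\frac1{16}\Big)u\,dxdt.$$
So $\bar u$ is optimal among all controls with $\|y-\bar y\|_\infty\le1/2$. It is also optimal among all controls independent of $x$, however large. For such a control, with $z_0=y(T)\in(0,1]$, the last integral equals
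$$|\Omega|\int_{z_0}^1\Big(z+\frac1{16z}-\frac9{16}\Big)dz\ \ge\ |\Omega|\,\frac{z_0(1-z_0)}2\ \ge\ 0.$$

Nevertheless $\bar u$ is not optimal. Here $b(z)=-z$ and $c(z)=z^2+1/16$, and (23) fails at $z=1/4$, where $c+\bar pb=-1/64$.

Theorem 1 quantifies the gain. We have $P_Q^-=1/2$ on $[1/4,\infty)$. The generalized state $y=1$, $y_T=1/4$ thus gives
$$\inf(P)\le\Big(\frac34\cdot\frac12+\frac9{64}\Big)|\Omega|=\frac{33}{64}|\Omega|<\frac{36}{64}|\Omega|=J(\bar y,\bar u,0).$$
This state is constant in space, yet its cost can be approached only by controls which depend on $x$.

## REFERENCES

- Bressan, A., Coclite, G.M. and Shen, W. (2013) A multidimensional optimal-harvesting problem with measure-valued solutions. *SIAM J. Control Optim.*, **51**, 1186-1202.
- Bressan, A. and Rampazzo, F. (1988) On differential systems with vector-valued impulsive controls. *Boll. Un. Mat. Ital. B (7)*, **2**, 641-56.
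- Casas, E. and Kunisch, K. (2016) Parabolic control problems in space-time measure spaces. *ESAIM Control Optim. Calc. Var.*, **22**, 355-70.
- Cioranescu, D. and Murat, F. (1982) Un terme étrange venu d'ailleurs, in *Nonlinear Partial Differential Equations and their Applications, Collège de France Seminar*, Vol. II. Pitman, Boston.
- Coclite, G.M. and Garavello, M. (2017) A time-dependent optimal harvesting problem with measure-valued solutions. *SIAM J. Control Optim.*, **55**, 913-35.
- Davies, E.B. (1989) *Heat Kernels and Spectral Theory*. Cambridge University Press.
- Henrion, D., Kružík, M. and Weisser, T. (2019) Optimal control problems with oscillations, concentrations and discontinuities. *Automatica*, **103**, 159-65.
- Jerrard, R.L. and Jung, N. (2004) Strict convergence and minimal liftings in BV. *Proc. Roy. Soc. Edinburgh Sect. A*, **134**, 1163-76.
- Kampschulte, M. (2020) A space-time relaxation for $L^1$ optimal control problems. arXiv:2003.05298.
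- Krömer, S., Kružík, M. and Zappale, E. (2021) Relaxation of functionals with linear growth: interactions of emerging measures and free discontinuities. arXiv:2107.12687.
- Petitta, F., Ponce, A.C. and Porretta, A. (2011) Diffuse measures and nonlinear parabolic equations. *J. Evol. Equ.*, **11**, 861-905.
- Raymond, J.P. and Zidani, H. (1996) Optimal control problem governed by a semilinear parabolic equation, in *System Modelling and Optimization*. Chapman & Hall, London.
- Raymond, J.P. and Zidani, H. (1999) Hamiltonian Pontryagin's principles for control problems governed by semilinear parabolic equations. *Appl. Math. Optim.*, **39**, 143-77.
- Rindler, F. and Shaw, G. (2019) Liftings, Young measures, and lower semicontinuity. *Arch. Ration. Mech. Anal.*, **232**, 1227-1328.
- Rishel, R.W. (1965) An extended Pontryagin principle for control systems whose control laws contain measures. *SIAM J. Control*, **3**, 191-205.
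- Simon, J. (1987) Compact sets in the space $L^p(0,T;B)$. *Ann. Mat. Pura Appl.*, **146**, 65-96.
- Warga, J. (1965) Variational problems with unbounded controls. *SIAM J. Control*, **3**, 424-38.
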